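# Upper and Lower Error Bounds for Gossip-Based Distributed Particle Filters Under Multi-Step Mixing

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies a distributed filter with $N$ particles in which gossip delivers the log-likelihood with relative error at most $\delta$, independently of the particle sampling. The signal satisfies the standard $m$-step mixing condition with constant $\epsilon_M$, and the likelihood lies in $[\epsilon_G,1]$. Put $\kappa=\epsilon_M\epsilon_G^{m-1}$. For $m\ge2$, $\epsilon_G\le1/2$ and test functions bounded by one, we show that the time-uniform $L_p$ error is at most an absolute constant times**
$$\sqrt{\frac{p}{N\epsilon_G\kappa^{3/2}}}+\frac{\delta}{m\kappa}.$$
**The earlier bound for this filter multiplies both $N^{-1/2}$ and $\delta|\log\epsilon_G|$ by $m\epsilon_M^{-3}\epsilon_G^{1-2m}$. If the gossip errors are centered and independent over time, the second term can be replaced by $\delta\sqrt{p/(m\kappa)}$. We also give versions for all $m$ and $\epsilon_G$, and sub-Gaussian deviation inequalities. For $\epsilon_M\le1/2$ and $\epsilon_G\le1/12$, we prove matching lower bounds for every algorithm that accesses each transition kernel through $N$ samples. In that range the worst-case error is thus determined, up to absolute constants, in all six parameters.**

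***Index Terms*—Distributed filtering, Feynman–Kac models, gossip algorithms, minimax bounds, multi-step mixing.**

## I. Introduction

A particle filter tracks a hidden state by repeatedly weighting, resampling and moving a population of samples. In a sensor network, the weight of a particle depends on measurements held at many nodes. Synchronized nodes can compute its logarithm by gossip [7], but finitely many iterations leave a residual error. The designer must choose the number of particles and the gossip accuracy so that neither error builds up over time.

Datta Gupta, Coates and Rabbat [1] analyzed this problem within the framework of Del Moral [2]. Under the conditions recalled in Section III, their main theorem bounds the $L_p$ error, at all times, by
$$\epsilon_0\left(\frac{2c(p)^{1/p}}{\sqrt N}+\delta|\log\epsilon_G|\right),\qquad \epsilon_0=\frac{2m}{\epsilon_M^3\epsilon_G^{2m-1}},\tag{1}$$
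where $c(p)^{1/p}$ is of order $\sqrt p$. Informative sensors make $\epsilon_G$ small, so $\epsilon_0$ dominates any resource budget derived from (1).

Our main interest is the case $m\ge2$, in which the signal needs several steps to mix and observations act in between. There are three contributions.

1. Under the hypotheses of [1], we reduce the powers of $\epsilon_M^{-1}$ and $\epsilon_G^{-1}$ in both terms of (1). For $m\ge2$ and $\epsilon_G\le1/2$, the factor $m$ disappears from the sampling term, and the factor $m|\log\epsilon_G|$ in the gossip term becomes $1/m$.
2. For centered gossip errors that are independent over time, we replace the amplification factor of the gossip term by its square root. A change in the last stage of the protocol produces such errors at no extra communication cost.
3. For $\epsilon_M\le1/2$ and $\epsilon_G\le1/12$, we show that no algorithm with the same simulation budget and the same likelihood information improves these worst-case bounds by more than an absolute constant.

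### A. Paper Organization

Section II describes the model, and Section III states the results. Section IV relates them to the gossip protocol. The upper bounds are proved in Section V and the lower bounds in Section VI. Section VII discusses earlier work, and Section VIII concludes.

### B. Notation

We write $\mu(h)=\int h\,d\mu$ and $\operatorname{osc}(h)=\sup h-\inf h$. The $L_p$ norm of a random variable is $\|\cdot\|_p$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. We have not optimized them.

## II. Background and Problem Formulation

### A. The Feynman–Kac Model

The signal is a Markov chain $X_t\in E_t$ with initial law $\eta_0$ and kernels $M_t$ from $E_{t-1}$ to $E_t$. The observations are fixed, and the potential $G_t$ is proportional to the likelihood at time $t$. The predictive distributions obey
$$\eta_{t+1}=\Phi_{t+1}(\eta_t)=\Psi_t(\eta_t)M_{t+1},\qquad \Psi_t(\mu)(dx)=\frac{G_t(x)\mu(dx)}{\mu(G_t)}.$$

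### B. Particle Approximation and Consensus Error

Let $S^N(\mu)$ be the empirical measure of $N$ independent draws from $\mu$. The centralized filter is $\eta_0^N=S^N(\eta_0)$, $\eta_t^N=S^N(\Phi_t(\eta_{t-1}^N))$.

Gossip replaces $G_t$ by a function $\widehat G_t$ on $E_t$. This function may be random, for instance through the gossip schedule. In that case it is jointly measurable, and the sequence $(\widehat G_t)$ is independent of the randomness used to draw particles. We write $\widehat\eta_t$ and $\widehat\eta_t^N$ for the exact and particle filters built from $(\widehat G_t)$. Thus $\widehat\eta_t^N$ is the distributed filter of [1].

## III. Bounds on the Propagated Error

### A. Regularity Conditions and Assumptions

Fix an integer $m\ge1$, constants $\epsilon_M,\epsilon_G\in(0,1)$, and $\delta\in[0,1)$. The three conditions and Assumption 1 below are those of [1].

- Condition $(M)^{(m)}$: For all $t$ and $x,y\in E_t$, the kernel $M_{t,t+m}=M_{t+1}\cdots M_{t+m}$ satisfies $M_{t,t+m}(x,\cdot)\ge\epsilon_MM_{t,t+m}(y,\cdot)$.
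- Condition (G): $\epsilon_G\le G_t\le1$ for all $t$.
- Condition (h): $\|h_t\|_\infty\le1$ for all $t$.

*Assumption 1:* The errors $e_t=\log\widehat G_t-\log G_t$ satisfy $|e_t|\le\delta|\log G_t|$.

The next assumption is used only where stated.

*Assumption 2:* The random functions $e_0,e_1,\dots$ are independent, and $\mathbb E\,e_t(x)=0$ for all $t$ and $x$.

Assumption 2 allows arbitrary dependence between the errors of different particles at the same time.

Define
$$\kappa=\epsilon_M\epsilon_G^{m-1},\qquad\tau=\sum_{i=0}^{m-1}\epsilon_G^i,\qquad\sigma^2=\frac{\tau}{\epsilon_G\kappa^{3/2}},\qquad T=\frac{\tau}{m\kappa}.$$
Let $\ell=\min\{1,m|\log\epsilon_G|\}$ if $m\ge2$. To include the one-step case, let $\ell=|\log\epsilon_G|$ if $m=1$.

### B. Main Results

**Theorem 1:** Suppose that Conditions $(M)^{(m)}$, (G), (h) and Assumption 1 hold. For all $N\ge1$ and $p\ge1$,
$$\sup_{t\ge0}\big\|[\widehat\eta_t^N-\eta_t](h_t)\big\|_p\le C\left(\sigma\sqrt{p/N}+\delta\ell T\right).\tag{2}$$
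If Assumption 2 also holds, then
$$\sup_{t\ge0}\big\|[\widehat\eta_t^N-\eta_t](h_t)\big\|_p\le C\left(\sigma\sqrt{p/N}+\delta\ell\min\{T,\sqrt{pT}\}\right).\tag{3}$$

Since $\sigma\le\epsilon_0$ and $\ell T\le\epsilon_0|\log\epsilon_G|$, inequality (2) implies (1), up to an absolute constant, for all parameter values. If $m\ge2$ and $\epsilon_G\le1/2$, then $\tau\le2$ and $\ell=1$, and the orders of the coefficients compare as follows.

| Bound | Coefficient of $\sqrt{p/N}$ | Coefficient of $\delta$ |
|---|---|---|
| (1) | $m\,\epsilon_M^{-3}\epsilon_G^{-(2m-1)}$ | $m\,\epsilon_M^{-3}\epsilon_G^{-(2m-1)}\log(1/\epsilon_G)$ |
| (2) | $\epsilon_M^{-3/4}\epsilon_G^{-(3m-1)/4}$ | $m^{-1}\epsilon_M^{-1}\epsilon_G^{-(m-1)}$ |
| (3), for $p\le T$ | $\epsilon_M^{-3/4}\epsilon_G^{-(3m-1)/4}$ | $(p/m)^{1/2}\epsilon_M^{-1/2}\epsilon_G^{-(m-1)/2}$ |

Theorem 1 follows from a deviation inequality.

**Theorem 2:** Suppose that Conditions $(M)^{(m)}$, (G), (h) and Assumption 1 hold. For all $t\ge0$, $N\ge1$ and $x>0$,
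$$\mathbb P\left\{|[\widehat\eta_t^N-\eta_t](h_t)|\ge C\delta\ell T+x\right\}\le C\exp\left(-\frac{Nx^2}{C\sigma^2}\right).$$
If Assumption 2 also holds, then
$$\mathbb P\left\{|[\widehat\eta_t^N-\eta_t](h_t)|\ge x\right\}\le C\exp\left(-\frac{x^2}{C(\sigma^2/N+\delta^2\ell^2T)}\right).$$

For the converse, an *$N$-sample scheme* is any randomized algorithm that estimates $\eta_t(h_t)$ as follows. It is given the parameters, the state spaces, $\eta_0$, $t$, $h_t$ and the functions $\widehat G_s$. Its only access to the dynamics is through at most $N$ draws from each kernel $M_s$, at starting points and in an order that it may choose adaptively. The filter $\widehat\eta_t^N$ is such a scheme, and it remains one under any other resampling rule.

**Theorem 3:** Let $\epsilon_M\le1/2$ and $\epsilon_G\le1/12$, and let $m,N,p\ge1$ and $\delta\in[0,1)$ be arbitrary. For every $N$-sample scheme there are a finite-state model, a time and a test function, satisfying Conditions $(M)^{(m)}$, (G), (h) and Assumption 1, for which the $L_p$ error is at least
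$$c\min\left\{1,\ \sigma\sqrt{p/N}+\delta\ell T\right\}.$$
If Assumption 2 is imposed as well, the same holds with $\min\{T,\sqrt{pT}\}$ in place of $T$.

The error of the filter never exceeds 2, so Theorems 1 and 3 match in this range.

## IV. Gossip Communication Overhead and Error Bounds

In the protocol of [1, Section IV], each node of the network $\mathcal S$ starts from $|\mathcal S|$ times its local log-likelihood. The nodes run averaging iterations with a doubly stochastic matrix, and then agree on one value per particle by max-gossip. It is shown there that $O(\log(|\mathcal S|/\delta)/\log(1/\rho_A))$ iterations give every node the accuracy of Assumption 1. Here $\rho_A$ is the second largest eigenvalue modulus of the matrix.

Assumption 2 can be enforced as follows. At each time, the synchronized nodes use fresh common randomness to select one node uniformly. That node enters its values in the max-gossip, and all other nodes enter $-\infty$. Averaging preserves the network mean, which equals $\log G_t(x)$. The selected value therefore has mean $\log G_t(x)$, and it still satisfies Assumption 1.

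Let $m\ge2$, $\epsilon_G\le1/2$ and $p=2$. To make the gossip term at most $\varepsilon$, bound (1) requires $\delta\le\varepsilon/(\epsilon_0|\log\epsilon_G|)$. By Theorem 1, $\delta\le c\,\varepsilon m\kappa$ suffices for the original protocol, and $\delta\le c\,\varepsilon\sqrt{m\kappa}$ suffices for the modified one. Since $\epsilon_0\ge\kappa^{-2}$, the model-dependent part of the iteration count is divided by at least two and four, respectively, up to an additive constant in $\log(1/\delta)$.

## V. Analysis

We follow the variance of the conditional mean of $h_t(X_t)$ given an earlier state. This variance increases with the time of that state and never exceeds one. We show that the errors made during a block of order $m$ steps are controlled by the increase of the variance near that block. The total error is then controlled by a telescoping sum.

Fix $t$ and $h=h_t$, and write $g=\epsilon_G$ and $L=|\log g|$. Extend the model to negative times with one-point state spaces, unit potentials and $M_0=\eta_0$. This preserves all hypotheses. We will use
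$$\tau\ge m\kappa^{1/2},\qquad\tau\ge\tfrac12m\kappa^{1/4},\qquad\tau\ge(1-e^{-1})\min\{m,(1-g)^{-1}\}.\tag{4}$$
The first two follow from the arithmetic–geometric mean inequality, applied to all terms of $\tau$ and to the first $\lceil m/2\rceil$ terms. The third follows from $g^m\le e^{-m(1-g)}$. In particular, $T\ge\kappa^{-1/2}\ge1$.

### A. Preliminary Results

For $i\le t$, let $\mathbb Q_{i,\mu}$ be the law of $(X_i,\dots,X_t)$ started from $\mu$, reweighted by $\prod_{l=i}^{t-1}G_l(X_l)$ and normalized. We write $\mathbb Q_{i,x}$ when $\mu$ is the point mass at $x$. Set
$$H_i(x)=\mathbb E\Big[\prod_{l=i}^{t-1}G_l(X_l)\,\Big|\,X_i=x\Big],\qquad u_i(x)=\mathbb Q_{i,x}[h(X_t)],\qquad U_i=u_i(X_i),$$
with $U_i=U_t$ for $i>t$.

Fix a time $j$ and a law $\mu$ on $E_j$, and abbreviate $\mathbb Q=\mathbb Q_{j,\mu}$. Under $\mathbb Q$ the process is Markov, with conditional laws $\mathbb Q_{i,x}$, and $(U_i)$ is a martingale. Let $F$ be its mean and $V_i$ the variance of $U_i$.

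Let $\nu_j=\mu$, $\nu_{i+1}=\Phi_{i+1}(\nu_i)$ and $\pi_i=\Psi_i(\nu_i)$. The law of $X_i$ under $\mathbb Q$ is $\omega_i\nu_i=b_i\pi_i$, where
$$\omega_i=\frac{H_i}{\nu_i(H_i)},\qquad b_i=\frac{H_i/G_i}{\pi_i(H_i/G_i)},\qquad\omega_i\le\frac{b_i}{g}.$$

For $j\le i\le t-m$, put $\Gamma_i=\prod_{l=i+1}^{i+m-1}G_l(X_l)^{-1}\in[1,g^{1-m}]$. Let $\varphi\ge0$ be a function of $(X_{i+m},\dots,X_t)$. The factor $\Gamma_i$ cancels the intermediate potentials, so $b_i(x)\mathbb Q_{i,x}[\Gamma_i\varphi]$ is the integral of a fixed nonnegative function against $M_{i,i+m}(x,\cdot)$. Hence, for all $x,y$,
$$b_i(y)\,\mathbb Q_{i,y}[g^{m-1}\Gamma_i\varphi]\ge\kappa\,b_i(x)\,\mathbb Q_{i,x}[\Gamma_i\varphi].\tag{5}$$
In particular, $b_i(y)\mathbb Q_{i,y}[\varphi]\ge\kappa b_i(x)\mathbb Q_{i,x}[\varphi]$. This gives
$$b_i\le1/\kappa,\qquad\operatorname{osc}(u_i)\le(1-\kappa)\operatorname{osc}(u_{i+m}).\tag{6}$$
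For the first bound, take $\varphi=1$ and integrate over $y\sim\pi_i$. For the second, order $x,y$ so that $b_i(x)\ge b_i(y)$, whence $\mathbb Q_{i,y}[\varphi]\ge\kappa\mathbb Q_{i,x}[\varphi]$.

The first lemma uses (5) on many overlapping windows at once. Fix integers $1\le k\le m$ and $n$ with $j+k+m-1\le\min\{n,t\}$, and assume $V_n>0$. Set
$$I=\{j,\dots,j+k-1\},\qquad U=U_n,\qquad d=V_n-V_j,\qquad\Lambda=\sum_{l=j+k}^{j+m-1}|\log G_l(X_l)|.$$
Let $c_i$ and $s_i$ be the mean and standard deviation of $u_i$ under $\pi_i$, and let $D_i=(U-c_i)^2+s_i^2$.

**Lemma 1:** We have $d>0$. Moreover, for $i\in I$ there are positive functions $\zeta_i$ of $(X_{i+1},\dots,X_{i+m})$ such that, with $A=40\tau d/\kappa$ and $\bar\zeta_i=\mathbb Q[\zeta_i]$,
$$b_i(x)\,\mathbb Q_{i,x}[D_i/\zeta_i]\le2\quad\text{for all }x,\tag{7}$$
$$\sum_{i\in I}\zeta_i\le Ae^{-\Lambda}\quad\text{on every path},\tag{8}$$
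$$V_i+(F-c_i)^2\le s_i\sqrt{2\bar\zeta_i}.\tag{9}$$

*Proof:* Let $\rho_l=g/G_l(X_l)\in[g,1]$ and $w_i=g^{m-1}\Gamma_i=\prod_{l=i+1}^{i+m-1}\rho_l$. For a function $\chi\ge0$ of $X_{i+m}$, apply (5) to $\varphi=\chi\,(U-u_i(y))^2$ and integrate over $y\sim\pi_i$:
$$\mathbb Q[w_i\chi(U-U_i)^2]\ge\kappa\,b_i(x)\,\mathbb Q_{i,x}[\Gamma_i\chi D_i].\tag{10}$$
For $\chi=1$ the left side is at most $d$. Integrating over $x\sim\pi_i$ then gives $d\ge\kappa V_n>0$.

Next take $\chi=\chi_i=1-\rho_{i+m}$, and let $d_i$ be the left side of (10) plus $d/k$. Since $i<j+m$, we have $w_i\le\prod_{l=j+m}^{i+m-1}\rho_l$. The sum therefore telescopes, and $\sum_{i\in I}w_i\chi_i\le1$. Doob's inequality gives $\mathbb Q[\max_{i\in I}(U-U_i)^2]\le9d$, so $\sum_id_i\le10d$. Define
$$\zeta_i=\frac{\min\{d,\ d_i/\chi_i\}}{\kappa\Gamma_i},$$
with $d_i/0=\infty$. The two cases of (10) give (7).

For (8), note that $\Gamma_i^{-1}\le e^{-\Lambda}\prod_{l=j+m}^{i+m-1}G_l(X_l)$. The indices with $\chi_i\ge(1-g)/2$ contribute at most $20d/(1-g)$ to $\kappa e^\Lambda\sum_i\zeta_i$. Every other index has $G_{i+m}(X_{i+m})<2g/(1+g)$, and this factor appears in the product for all later indices. The $r$-th such index thus contributes at most $d\,(2g/(1+g))^{r-1}$, and together they contribute at most $2d/(1-g)$. Each index also contributes at most $d$. Hence
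$$\kappa e^\Lambda\sum_i\zeta_i\le d\min\{m,\,22/(1-g)\}\le40\tau d,$$
by (4).

Finally, (7) and the Cauchy–Schwarz inequality give $b_i(x)(u_i(x)-c_i)^2\le2\mathbb Q_{i,x}[\zeta_i]$. The left side of (9) equals $\pi_i(b_i(u_i-c_i)^2)$. Its square is at most $s_i^2\,\pi_i(b_i^2(u_i-c_i)^2)\le2s_i^2\bar\zeta_i$. ∎

The next lemma contains the two variance estimates that we need: part (a) for sampling and part (b) for gossip.

**Lemma 2:** In the setting of Lemma 1, let $f=(U-F)^2+V_n$ and $f_i(x)=\mathbb Q_{i,x}[f]$.

(a) If $k=m$, then for all $i\in I$ and all $x$,
$$\sum_{l=i}^{j+m-1}\mathbb Q_{i,x}\big[\omega_l(X_l)f_l(X_l)^2\big]\le405\,\sigma^2d\,f_i(x).$$

(b) If $k\ge m/3$, then $\mathbb Q[e^{\Lambda/2}f]\le961\,Td$.

*Proof:* (a) From $V_n\le V_l+d$ and (9),
$$f\le2(U-c_l)^2+2s_l\sqrt{2\bar\zeta_l}+d\le2\kappa^{-1/2}D_l+\kappa^{1/2}\bar\zeta_l+d.$$
Put $\zeta_l'=\kappa^{-1/2}(\zeta_l+\bar\zeta_l)+d/\kappa$. Then $f/\zeta_l'\le2D_l/\zeta_l+\kappa$. By (6) and (7), $b_l(y)\mathbb Q_{l,y}[f/\zeta_l']\le5$. The Cauchy–Schwarz inequality yields
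$$\omega_l(y)f_l(y)^2\le5g^{-1}\,\mathbb Q_{l,y}[f\zeta_l'].$$
By (8) and (4), $\sum_l\zeta_l'\le2\kappa^{-1/2}A+md/\kappa\le81\tau\kappa^{-3/2}d$ on every path. Sum over $l$ and use the Markov property.

(b) Let $\bar c$ and $\bar s$ be the averages of $c_i$ and $s_i$ over $I$. The Cauchy–Schwarz inequality gives $(U-\bar c)^2+\bar s^2\le k^{-2}(\sum_i\zeta_i)\sum_iD_i/\zeta_i$. Integrating (7) gives $\mathbb Q[D_i/\zeta_i]\le2$. Therefore, by (8),
$$\mathbb Q\big[e^\Lambda\{(U-\bar c)^2+\bar s^2\}\big]\le2A/k.\tag{11}$$
Convexity, $V_j\le V_i$, (9) and Hölder's inequality give
$$\{V_j+(F-\bar c)^2\}^{1/2}\le\frac1k\sum_is_i^{1/2}(2\bar\zeta_i)^{1/4}\le\bar s^{1/2}(2A/k)^{1/4}.$$
By (11), $\bar s\,\mathbb Q[e^{\Lambda/2}]\le(2A/k)^{1/2}$. Hence $\mathbb Q[e^{\Lambda/2}]\{V_j+(F-\bar c)^2\}\le2A/k$. Now use
$$f\le2(U-\bar c)^2+2\{V_j+(F-\bar c)^2\}+d$$
and $e^{\Lambda/2}\le\kappa^{-1/2}\le T$. We obtain $\mathbb Q[e^{\Lambda/2}f]\le8A/k+Td\le961Td$. ∎

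The following lemma adds up the errors of successive stages. In its applications, $\xi_0,\xi_1,\xi_2$ are the errors in a zeroth, first and second moment.

**Lemma 3:** Let $a>0$. Let $F_r\in[-1,1]$ and $0\le W_r\le S_r\le1$, $0\le r\le R$, be adapted to a filtration $(\mathcal F_r)$. Put $\alpha_r=a(1-W_r^2/S_r^2)$, with $\alpha_r=0$ if $S_r=0$. Suppose that for each $r<R$ there are $\mathcal F_{r+1}$-measurable variables $\xi_0>-1$, $\xi_1$, $\xi_2$, and an event $\mathcal G_r\subset\{\xi_0\ge-1/2\}$ in $\mathcal F_{r+1}$, such that
$$F_{r+1}=F_r+\frac{S_r\xi_1}{1+\xi_0},\qquad W_{r+1}^2=S_r^2\left\{\frac{1+\xi_2}{1+\xi_0}-\frac{\xi_1^2}{(1+\xi_0)^2}\right\},\tag{12}$$
$$\mathbb E[e^{\theta\xi_q}1_{\mathcal G_r}\mid\mathcal F_r]\le e^{\alpha_r(\theta^2+|\theta|)}\qquad(q=0,1,2,\ \ \alpha_r|\theta|\le1).\tag{13}$$
Let $\mathcal G=\bigcap_r\mathcal G_r$. Then, for all real $\lambda$ and all $x>0$,
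$$\mathbb E[e^{\lambda(F_R-F_0)}1_{\mathcal G}]\le e^{8000a(\lambda^2+|\lambda|)},\qquad\mathbb P\{|F_R-F_0|\ge x,\ \mathcal G\}\le6e^{-x^2/(32000a)}.\tag{14}$$

*Proof:* By symmetry, take $\lambda>0$. Put $\beta=4000a(1+\lambda)$. The first claim is trivial if $\beta>1$, so assume $\beta\le1$. Let
$$Y_r=F_{r+1}-F_r+\beta(S_r-W_{r+1}).$$
We show that
$$\mathbb E[e^{\lambda Y_r}1_{\mathcal G_r}\mid\mathcal F_r]\le e^{\lambda\beta(S_r-W_r)}.\tag{15}$$
If $\alpha_r=0$, then (13) forces all $\xi_q$ to vanish on $\mathcal G_r$, and (15) holds. Otherwise, put $z=\max_q|\xi_q|$ and $\Pi=\min\{z,z^2\}$. On $\mathcal G_r$,
$$\frac{\xi_1}{1+\xi_0}\le\xi_1+2\Pi,\qquad1-\frac{W_{r+1}}{S_r}\le\frac{\xi_0-\xi_2}{2}+20\Pi.$$
The first bound uses $|\xi_0|/(1+\xi_0)\le\min\{1,2z\}$. In the second, the right side is at least 1 if $z>1/4$. If $z\le1/4$, then $v=W_{r+1}^2/S_r^2-1$ satisfies $|v-(\xi_2-\xi_0)|\le5z^2$ and $|v|\le4z$, and we use $1-\sqrt{1+v}\le(v^2-v)/2$. Thus, on $\mathcal G_r$,
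$$Y_r\le S_r\{\xi_1+\beta\xi_0/2-\beta\xi_2/2+22\Pi\}.$$

Chernoff's bound at level $x$, with $\theta=\pm\min\{x,1\}/(2\alpha_r)$ in (13), shows that $\mathbb P\{\Pi\ge y,\mathcal G_r\mid\mathcal F_r\}\le10e^{-y/(4\alpha_r)}$. Integration gives
$$\mathbb E[e^{\theta\Pi}1_{\mathcal G_r}\mid\mathcal F_r]\le e^{80\theta\alpha_r},\qquad0\le\theta\le1/(8\alpha_r).$$
Apply Hölder's inequality with exponent four to the four terms bounding $Y_r$. The required ranges of $\theta$ are respected, because $\lambda\alpha_r\le1/4000$. The logarithm of the left side of (15) is then at most $\alpha_rS_r\lambda(12\lambda+1763)$. Since $\alpha_rS_r\le2a(S_r-W_r)$, this proves (15).

Now
$$\sum_{r<R}\{Y_r-\beta(S_r-W_r)\}=F_R-F_0-\beta(W_R-W_0)\ge F_R-F_0-\beta.$$
Iterating (15) gives the first claim. For the second we may assume $x\le2$, and we take $\lambda=\pm x/(16000a)$. ∎

The last lemma concerns one block of the centralized filter. Suppose that the particles at time $j$ are drawn independently from $\mu$. Define
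$$Z_i=\prod_{l=j}^{i-1}\frac{\eta_l^N(G_l)}{\nu_l(G_l)},\qquad\gamma_i^N=Z_i\eta_i^N,\qquad\mathcal A_i=\{Z_l\le6\text{ for }j\le l\le i\}.$$
Let $K_i(x,dy)=G_{i-1}(x)M_i(x,dy)/\nu_{i-1}(G_{i-1})$ and $K_{i,l}=K_{i+1}\cdots K_l$, with $K_{i,i}$ the identity.

**Lemma 4:** Let $s\ge j$, let $\phi\ge0$ be a bounded function on $E_s$, and put $\phi_i=K_{i,s}\phi$. Suppose that $\sum_{l=i}^sK_{i,l}(\phi_l^2)\le B\phi_i$ for $j\le i\le s$. If $|\varphi|\le\phi$ and $|\theta|\le N/(24B)$, then
$$\mathbb E\big[e^{\theta(\gamma_s^N-\nu_s)(\varphi)}1_{\mathcal A_s}\big]\le\exp\{24\theta^2B\nu_s(\phi)/N\}.$$

*Proof:* Put
$$\psi_i=\theta K_{i,s}\varphi+\frac{24\theta^2}{N}\sum_{l=i+1}^sK_{i,l}(\phi_l^2).$$
The hypothesis gives $\phi_i\le B$ and $|\psi_i|\le2|\theta|\phi_i$. Hence $|Z_i\psi_i/N|\le1$ on $\mathcal A_i$.

Both $Z_i$ and $\mathcal A_i$ are determined by the particles before time $i$. Given those particles, the new ones are independent with a common law $\mu_i$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional mean of $\exp\gamma_i^N(\psi_i)$ on $\mathcal A_i$ is at most
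$$\exp\{Z_i\mu_i(\psi_i+24\theta^2\phi_i^2/N)\}.$$
For $i>j$ this equals $\exp\gamma_{i-1}^N(\psi_{i-1})$, because $Z_i\mu_i=\gamma_{i-1}^NK_i$. For $i=j$ it is at most $\exp\{\theta\nu_s(\varphi)+24\theta^2B\nu_s(\phi)/N\}$. Iterate from $i=s$ down to $j$. ∎

We record a special case. Suppose that $s<j+m$, $\nu_s(\phi)=1$ and all $\phi_i\le1/(g\kappa)$. Then we may take $B=B_0=m/(g\kappa)$, and Chernoff's bound gives
$$\mathbb P\{|(\gamma_s^N-\nu_s)(\varphi)|\ge x,\ \mathcal A_s\}\le2e^{-Nx^2/(96B_0)},\qquad0<x\le2.\tag{16}$$
It follows that
$$\mathbb P(\mathcal A_{j+m-1}^c)\le2\log(1/\kappa)\,e^{-N/(96B_0)}.\tag{17}$$
To see this, call $i'\in[j,j+m-1]$ a checkpoint if $i'-j$ is a multiple of $\lceil1/L\rceil$. There are at most $(m-1)L\le\log(1/\kappa)$ checkpoints after $j$. Let $i$ be the first time with $Z_i>6$, and let $i'\le i$ be the latest checkpoint. Since $Z_{l+1}\le Z_l/g$, we have $Z_{i'}>6/e>2$. So $i'>j$, and $\mathcal A_{i'-1}$ holds. Apply (16) with $s=i'-1$, $x=1$ and $\varphi=\phi=G_s/\nu_s(G_s)$, for which $\phi_l\le g^{-m}\le1/(g\kappa)$.

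### B. The Sampling Error

**Proposition 1:** Under Conditions $(M)^{(m)}$, (G) and (h),
$$\mathbb P\{|[\eta_t^N-\eta_t](h)|\ge x\}\le Ce^{-Nx^2/(C\sigma^2)}.$$

*Proof:* Put $y=N/\sigma^2$. We may assume $x\le2$ and $yx^2\ge36$. Let $R=\lceil y/\kappa\rceil$, and consider the blocks of $m$ times starting at
$$j_r=t+1-(R+1-r)m,\qquad0\le r\le R.$$
Let $\mathcal F_r$ be generated by the particles before $j_r$. In block $r$, use the notation of Section V-A with $j=j_r$ and $\mu=\Phi_j(\eta_{j-1}^N)$. Set
$$F_r=F,\qquad W_r^2=\tfrac12(V_j+V_{j+m}),\qquad S_r^2=\tfrac12(V_{j+m}+V_{j+2m}).$$
Both $F_0$ and $\eta_t(h)$ are averages of $u_{j_0}$. By (6),
$$|F_0-\eta_t(h)|\le2(1-\kappa)^R\le2e^{-y}\le x/3.\tag{18}$$

Fix $r<R$. Take $k=m$, $n=j+2m$ and $s=j+m-1$, and put
$$v(x')=\tfrac12\mathbb Q_{s,x'}[(U_{j+m}-F)^2+(U_{j+2m}-F)^2].$$
If $S_r=0$, then $v$ vanishes $\nu_s$-almost everywhere, and hence almost surely at all particles. In this case (12) holds with all $\xi_q=0$. Otherwise (12) holds with $\xi_q=(\gamma_s^N-\nu_s)(\varphi_q)$, where
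$$\varphi_0=\omega_s,\qquad\varphi_1=\omega_s(u_s-F)/S_r,\qquad\varphi_2=\omega_sv/S_r^2.$$
Indeed, these functions have $\nu_s$-means $1,0,1$. Also, $F_{r+1}-F$ and $W_{r+1}^2+(F_{r+1}-F)^2$ are the means of $u_s-F$ and $v$ under the probability measure proportional to $\omega_s\eta_s^N$.

Since $S_r^2\le V_n\le2S_r^2$, each $|\varphi_q|$ is at most $\phi=\omega_sf_s/S_r^2$, and $\nu_s(\phi)\le4$. The identity
$$K_{i,l}(\omega_l\psi)(x')=\omega_i(x')\,\mathbb Q_{i,x'}[\psi(X_l)]$$
and Lemma 2(a) show that Lemma 4 applies with
$$B=405\sigma^2d/S_r^2=810\sigma^2(1-W_r^2/S_r^2).$$
Thus (13) holds with $a=C/y$ and $\mathcal G_r=\mathcal A_s\cap\{\xi_0\ge-1/2\}$. By Lemma 3,
$$\mathbb P\{|F_R-F_0|\ge x/3,\ \mathcal G\}\le6e^{-yx^2/C}.\tag{19}$$

In the last block, $F_R=\nu_t(h)$ and
$$|\eta_t^N(h)-F_R|\le|(\gamma_t^N-\nu_t)(h)|+|(\gamma_t^N-\nu_t)(1)|.$$
By (4), $B_0\le\sigma^2$. So (16), with $\phi=1$, gives
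$$\mathbb P\{|\eta_t^N(h)-F_R|\ge x/3,\ \mathcal A_t\}\le4e^{-yx^2/C}.\tag{20}$$

It remains to bound the excluded events. We use (17) in every block. For $\{\xi_0<-1/2\}$ we use (16) with $\phi=\omega_s$, which is allowed by (6). Put $z=y\kappa^{-1/4}$, so that $N/B_0\ge z/2$ by (4). The total excluded probability is at most
$$2(R+1)\{1+\log(1/\kappa)\}e^{-z/768}\le6z^8e^{-z/768}\le Ce^{-y/C}.$$
Together with (18)–(20), this proves the proposition. ∎

### C. The Gossip Error

We first note that
$$mL\le4\ell\sqrt T.\tag{21}$$
This is clear if $\ell=mL$. Otherwise $m\ge2$ and $\ell=1$, and $mL\le2\log(1/\kappa)\le4\log T\le4\sqrt T$.

Suppose that $\delta\ell\sqrt T\le1/8$, so that $\delta mL\le1/2$. Call a model *hybrid* if its potential at each time is either $G_i$ or $\widehat G_i$. Such a model satisfies Condition (G) with constant $g^{1+\delta}$. Its values of $\sigma^2$ and $T$ are at most three times the original ones.

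**Proposition 2:** Suppose that Conditions $(M)^{(m)}$, (G), (h) and Assumption 1 hold, and that $0<\delta\ell\sqrt T\le1/8$. Then $|[\widehat\eta_t-\eta_t](h)|\le C\delta\ell T$. If Assumption 2 also holds, then
$$\mathbb P\{|[\widehat\eta_t-\eta_t](h)|\ge x\}\le Ce^{-x^2/(C\delta^2\ell^2T)}.$$

*Proof:* Let $k=\max\{1,\lfloor m/2\rfloor\}$, so that $k\ge m/3$ and $2k\ge m-1$. Divide the times before $t$ into intervals $J_q=[t-(q+1)k,\,t-qk-1]$, $q\ge0$. Only finitely many of them carry errors.

We replace $G$ by $\widehat G$ on one interval at a time. The intervals with $q\ge1$ are treated in three passes, one for each residue of $q$ modulo 3, and each pass proceeds forward in time. The interval $J_0$ is treated last.

Consider stage $r$ of a pass. Write its interval as $J=[j+k,j+2k-1]$, and let $n=j+3k\le t$. Use the notation of Section V-A for the current hybrid model, with $\mu$ its predictive law at time $j$. Put
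$$F_r=F,\qquad W_r^2=V_j,\qquad S_r^2=V_n.$$
The replacement turns $\mathbb Q$ into $e^\Delta\mathbb Q/\mathbb Q[e^\Delta]$, where $\Delta=\sum_{l\in J}e_l(X_l)$. It leaves $u_n$ unchanged, and the next stage starts at time $n$. Thus $F_{r+1}$ and $W_{r+1}^2$ are the mean and variance of $U=U_n$ under the new law. After the last stage we take this as their definition, and set $S_R=W_R$.

If $S_r=0$, take all $\xi_q=0$. Otherwise (12) holds with
$$\xi_q=\mathbb Q[(e^\Delta-1)\varphi_q],\qquad\varphi_q=\{(U-F)/S_r\}^q,\qquad q=0,1,2.$$
Here $|\varphi_q|\le f/S_r^2$ and $\mathbb Q|\varphi_q|\le1$. Since $|\Delta|\le\delta mL\le1/2$, we have $\xi_0\ge-1/2$, and we take $\mathcal G_r$ to be the whole space.

We claim that $|\Delta|\le2\delta\ell e^{\Lambda/4}$. This is clear if $\ell=mL$. Otherwise $m\ge2$ and $J\subset[j+k,j+m-1]$, so Assumption 1 gives $|\Delta|\le\delta\Lambda\le2\delta e^{\Lambda/4}$. Lemma 2(b) now yields
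$$\mathbb Q[|\Delta\varphi_q|]\le C\delta\ell T\,\frac{d}{S_r^2},\qquad\mathbb Q[\Delta^2|\varphi_q|]\le C\delta^2\ell^2T\,\frac{d}{S_r^2},\tag{22}$$
where $d=S_r^2-W_r^2$.

For the first claim, fix a realization of the errors. From $|e^\Delta-1|\le2|\Delta|$ and (22), we get $|\xi_q|\le\alpha_r$ with $a=C\delta\ell T$. Lemma 3 applies with no randomness. Letting $\lambda\to0$ from either side in (14) shows that the pass changes $F$ by at most $C\delta\ell T$.

Under Assumption 2, let $\mathcal F_r$ be generated by all errors inserted so far, including those of earlier passes. Given $\mathcal F_r$, the variable $\Delta$ has mean zero on each fixed path. Since $|e^\Delta-1-\Delta|\le\Delta^2$,
$$|\mathbb E[\xi_q\mid\mathcal F_r]|\le\mathbb E\big[\mathbb Q[\Delta^2|\varphi_q|]\,\big|\,\mathcal F_r\big].$$
The Cauchy–Schwarz inequality also gives $\xi_q^2\le4\mathbb Q[\Delta^2|\varphi_q|]$. By (22), both quantities are at most $\alpha_r$ with $a=C\delta^2\ell^2T$. Hoeffding's lemma gives (13), and (14) gives the required tail for each pass.

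Finally, consider $J_0$. Under the law proportional to $e^{\theta\Delta}\mathbb Q$, the derivative in $\theta$ of the mean of $h(X_t)$ is its covariance with $\Delta$. The last replacement therefore changes $F$ by at most $\delta mL\le4\delta\ell\sqrt T$. Adding the four contributions proves both claims. ∎

### D. Proof of Theorems 1 and 2

If $\delta\ell\sqrt T>1/8$, Theorem 2 is trivial for large $C$, because $T\ge1$ and the error is at most 2. Otherwise write
$$\widehat\eta_t^N-\eta_t=(\widehat\eta_t^N-\widehat\eta_t)+(\widehat\eta_t-\eta_t).$$
Conditionally on $(\widehat G_i)$, Proposition 1 applies to the first term, with $\sigma^2$ increased by a factor of at most three. The second term vanishes if $\delta=0$, and otherwise Proposition 2 applies to it. This proves Theorem 2. Integrating the two tail bounds gives (2) and (3). ∎

## VI. Worst-Case Models: Proof of Theorem 3

We use Le Cam's two-point method in the following form [8, Theorem 2.2]. If the laws of the data in two models have Kullback–Leibler divergence at most $\mathcal K$, then every test errs with probability at least $e^{-\mathcal K}/4$ in one of them. Consequently, if the target values differ by $D$, every estimator has, in one of the models,
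$$L_p\text{ error}\ \ge\ \tfrac18De^{-\mathcal K/p}.\tag{23}$$

In each construction, the state $X_s=(z_{s-m+1},\dots,z_s)$ is a window of a Markov chain of letters, with $z_s=z_0$ for $s<0$. The letter transitions satisfy $P_s(z,\cdot)\ge\epsilon_MP_s(z',\cdot)$. Only the first factor in the law of the next $m$ letters depends on the current window, so $(M)^{(m)}$ holds. After the time of interest, the last kernel is repeated and the potentials equal one.

It suffices to prove the lower bound for each of the two terms separately. Note that $1\le\tau\le12/11$ and $1\le\ell\le L$.

### A. The Gossip Term

The letters are $\pm1$, the initial letter is uniform, and a letter flips with probability $\epsilon_M/(1+\epsilon_M)$. Let
$$K=\lceil1/(100m\kappa)\rceil\ge T/110,\qquad t=(K-1)m+1,$$
and mark the times $0,m,\dots,(K-1)m$. A nonconstant window has potential $g$. A constant window with letter $z$ has potential $e^{-\ell/2+\theta z}$ at marked times and 1 at other times. Here $0\le\theta\le\theta_*=1/(4K)$, so (G) holds. Let $h(X_t)=z_t$.

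At $\theta=0$, symmetry gives $\eta_t(h)=0$. We show that $\eta_t(h)\ge1/50$ at $\theta=\theta_*$.

Multiply each transition probability by $1+\epsilon_M$ and each marked potential by $e^{\ell/2}$. At $\theta=0$, the two paths without flips then have total weight one. Let $y_s$ and $v_s$ be the total weights, including the potential at time $s$, of the paths ending in constant and in nonconstant windows. Set them to zero at negative times. A newly constant window requires one flip followed by $m-1$ nonconstant windows, at most one of which is marked. Hence
$$y_{s-1}\le y_s\le y_{s-1}+e^{1/2}\kappa(y_{s-m}+v_{s-m}),\qquad v_s\le0.21v_{s-1}+0.07y_{s-1}.$$
The last bound uses $ge^{1/2}\le0.14$ when $m\ge2$, and $v_s=0$ when $m=1$. By induction, $v_s\le0.09y_s$ and $y_s\le(1+2\kappa)^s$. So at time $t-1$ the paths with a flip weigh at most $1.09e^{0.02}-1\le0.12$.

Changing $\theta$ to $\theta_*$ multiplies each weight by at most $e^{1/4}$, and the weights of the two constant paths by exactly $e^{\pm1/4}$. Therefore
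$$\eta_t(h)\ge\frac{1-\epsilon_M}{1+\epsilon_M}\cdot\frac{\sinh(1/4)-0.12e^{1/4}}{1.12e^{1/4}}\ge\frac1{50}.$$
For any $0<\Delta\le\theta_*$, divide $[0,\theta_*]$ into $\lceil\theta_*/\Delta\rceil$ equal parts. This yields $\theta<\theta'\le\theta+\Delta$ whose target values differ by at least $K\Delta/25$.

Assume $\delta>0$ and put $\beta=\delta\ell/4$. Assumption 1 allows the parameter to be altered by up to $\beta$ at each marked time. With $\Delta=\min\{\theta_*,\beta\}$, both models can deliver the same $\widehat G$. Then (23), with $\mathcal K=0$, gives an error of at least $c\min\{1,\delta\ell T\}$.

For Assumption 2, take $\Delta=\min\{\theta_*,\beta/2,\beta\sqrt{p/K}\}$. Independently at each marked time, deliver the potential with parameter $\theta\pm\beta/2$. Use probabilities $1/2$ in the first model, and $1/2\pm(\theta'-\theta)/\beta$ in the second. The errors are centered and admissible in both. Bounding each divergence by the $\chi^2$ divergence gives $\mathcal K\le4K\Delta^2/\beta^2\le4p$. By (23), the error is at least
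$$cK\Delta\ge c\min\{1,\delta\ell T,\delta\ell\sqrt{pT}\}.$$

### B. The Sampling Term

Here $\widehat G=G$, so both assumptions hold. First suppose that $\kappa\le\kappa_0$, a sufficiently small absolute constant. We construct two competing families of paths, one of which passes through a rare transition about $\kappa^{-1/2}$ times.

*The model.* Choose integers $K,n,n'$ by
$$K=\lfloor10^{-3}\kappa^{-1/2}\rfloor,\qquad\tfrac1{16}<\kappa2^n\le\tfrac18,\qquad50\sqrt\kappa\le2^{-n'}<100\sqrt\kappa.$$
The letters are $0,1,2$. Initially $z_0=1$ with probability $\sqrt\kappa$, and $z_0=0$ otherwise. There follow $K$ cycles of $n$ steps and then $n'$ closing steps, with these transitions.

- Letter 1 is entered with probability $2g$ from 1, and $2g\epsilon_M$ from the other letters.
- At the first step of a cycle, letter 2 is entered with probability $\theta\le4g$ from every letter.
- At the other steps of a cycle, letter 2 is entered with probability $4g$ from 2, and $4g\epsilon_M$ from the other letters. It is never entered during the closing steps.
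- Letter 0 receives the remaining probability, which is at least $1/2$.

A read-out step at time $t=Kn+n'+1$ gives letter 1 with probability $2/3$ from 1, and with probability $1/3$ from the other letters. Otherwise it gives letter 0. Let $h=1_{\{z_t=1\}}$.

Let $A_s^1$ be the event that the whole window consists of 1's. Let $A_s^2$ be the event that $s$ lies in a cycle and that all letters of the window drawn during that cycle equal 2. Put $G_0=1$ and, for $1\le s<t$,
$$G_s^\circ=g+(1-g)1_{A_s^2},\qquad G_s=G_s^\circ+(1-g)1_{A_s^1}.$$
The weight of a path up to time $s$ is its probability times $\prod_{i=1}^sG_i/(2g)$. Let $w_s$ be the total weight and $y_s$ the weight of $A_s^1$, with $w_s=0$ for $s<0$. Then $w_0=1$ and $y_0=\sqrt\kappa$. As in Section VI-A,
$$y_{s-1}\le y_s\le y_{s-1}+\kappa w_{s-m}.\tag{24}$$

*One cycle.* For the moment use the potentials $G^\circ$, under which letters 0 and 1 are interchangeable. Let $a_l$ be the weight generated in $l$ further steps within a cycle, starting from a letter other than 2 drawn in that cycle. Let $a_l'$ be the same quantity starting from letter 2 at the first step.

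In either case, let $v_l$ be the part of the weight lying in $A^2$, so that $v_0$ is 0 or 1, respectively. Both sequences satisfy
$$a_l\le a_{l-1}/2+v_l,\qquad v_l\le2v_{l-1}+2^m\kappa a_{l-m},$$
with $a_0=1$ and zero values at negative indices. Thus $2^{-l}v_l\le v_0+\kappa\sum_{i<l}2^{-i}a_i$. Since $\kappa n\le1/4$, induction gives $2^{-l}a_l\le4^{-l}+2(v_0+2\kappa)$. Hence
$$a_{n-1}\le\tfrac12,\qquad\sum_{l<n}a_l\le3,\qquad2^l\le a_l'\le4\cdot2^l.$$

From any state, the first $l$ steps of a cycle multiply the weight by
$$r_l=\frac{\theta}{2g}a_{l-1}'+\frac{1-\theta}{2}a_{l-1}.$$
The factor $r=r_n$ is affine in $\theta$. Its intercept lies in $[0,1/4]$, and its slope lies between $1/(128g\kappa)$ and $1/(8g\kappa)$. We may therefore parametrize the model by $r\in[1/2,1]$. Then $2g\kappa\le\theta\le128g\kappa$ and $\sum_{l=1}^nr_l\le34$.

*The full model.* Expanding $\prod G_i-\prod G_i^\circ$ as a telescoping sum gives, for $0\le q<K$ and $1\le l\le n$,
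$$w_{qn+l}=r_lw_{qn}+(1-g)\sum_{i=1}^la_{l-i}\,y_{qn+i}.$$
During the closing steps, $w_s=w_{s-1}/2+(1-g)y_s$. With $\bar y=y_{t-1}$, it follows that
$$r^q\le w_{qn}\le r^q+3K\bar y\quad(q\le K),\qquad0\le w_{t-1}-2^{-n'}w_{Kn}\le2\bar y,$$
$$\sum_{s<t}w_s\le36K+(105K^2+3nK+2n')\bar y.$$
Insert the last bound into the sum of (24) over $s$. Since $n,n'=O(\log(1/\kappa))$, we obtain $\sqrt\kappa\le\bar y\le2\sqrt\kappa$ when $\kappa_0$ is small.

Let $P$ be the updated filter probability of $z_{t-1}=1$, so that $\eta_t(h)=(1+P)/3$. The paths ending in 1 outside $A_{t-1}^1$ weigh at most $gw_{t-2}\le w_{t-1}/6$. Thus
$$\bar y/w_{t-1}\le P\le\bar y/w_{t-1}+1/6.$$
At $r=1$ we have $w_{t-1}\ge50\sqrt\kappa$, so $P\le0.21$. At $r=1-6/K$ we have $w_{Kn}\le e^{-6}+0.006\le0.01$, so $w_{t-1}\le3\bar y$ and $P\ge1/3$. The two target values differ by at least $1/25$.

Let $v=\min\{1,\sigma\sqrt{p/N}\}$, and divide $[1-6/K,1]$ into $\lceil1/v\rceil$ equal parts. We find two models whose targets differ by at least $v/50$ and for which $|\theta-\theta'|\le768g\kappa v/K$. They differ only in the kernels at the $K$ first steps of the cycles. From any starting point, one draw from such a kernel has divergence at most $(\theta-\theta')^2(1/\theta'+2)$. The chain rule, applied to the successive draws of the scheme, gives
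$$\mathcal K\le CNg\kappa v^2/K\le CNv^2/\sigma^2\le Cp.$$
By (23), the error is at least $cv$.

Finally, suppose that $\kappa>\kappa_0$, so that $\sigma^2\le C/g$. Let $z_1=1$ with probability $\theta\in[g,2g]$ from every letter, and $z_1=0$ otherwise. Give these two letters potentials 1 and $g$ at time 1, and apply the read-out at $t=2$. Then $P=\theta/(\theta+g(1-\theta))$, and the targets at $\theta=g$ and $\theta=2g$ differ by at least $1/25$. The same subdivision gives a difference of at least $v/50$, with $\mathcal K\le CNgv^2\le Cp$. This completes the proof. ∎

## VII. Discussion and Related Work

Time-uniform estimates under mixing go back to Del Moral and Guionnet [3]. The constant in (1) comes from the method of [2, Theorem 7.4.4], which Oreshkin and Coates [6] also applied to leader-node filters. The reweighted path measures, the unnormalized measures $\gamma_i^N$ and contraction estimates such as (6) are standard tools from [2]. The error model, and the interpolation used for $J_0$, are taken from [1].

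Del Moral and Rio [5] obtained concentration inequalities that separate first-order and second-order sampling errors. Journel and Rousset [11] proved time-uniform exponential bounds for continuous-time systems under uniform stability assumptions. The usual way to obtain explicit constants under $(M)^{(m)}$ and (G) is to bound the weights and the contraction separately. Even with (6), this gives a squared first-order coefficient of order $m\epsilon_G^{-2}\kappa^{-3}$, or $m\epsilon_G^{-1}\kappa^{-2}$ if second moments of the weights are used. Lemmas 1 and 2 estimate the two effects together, over overlapping windows. They give $\tau\epsilon_G^{-1}\kappa^{-3/2}$, with no separate second-order term.

Le Gland and Oudjane [4] studied perturbed filters in the Hilbert metric. For $m=1$, their method already gives a deterministic likelihood term of order $\delta|\log\epsilon_G|/\epsilon_M$. For $m\ge2$, summing the contraction (6) gives $m\delta|\log\epsilon_G|/\kappa$. When $\epsilon_G\le1/2$, this exceeds the term in (2) by a factor of order $m^2|\log\epsilon_G|$. The gain comes from Lemma 2(b). Assumption 1 permits large errors only along paths of small likelihood, and the minorization (5) is stronger along exactly those paths.

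Other work weakens the mixing hypothesis. Whiteley [9] and Douc, Moulines and Olsson [10] control asymptotic variances on noncompact spaces. Del Moral and Gerber [12] bound the global effect of local perturbations of size $\Delta$ by a model-dependent multiple of $\Delta\log(1+1/\Delta)$. Del Moral, Gerber and Jasra [13] obtain the time-uniform rate $N^{-1/2}$ for homogeneous models under Lyapunov conditions. These results cover models that ours do not, but they do not identify the worst-case dependence on $m$, $\epsilon_M$ and $\epsilon_G$.

Variance decay has been used to study the stability of exact filters by Kim and Mehta [14]. Lemma 4 adapts the familiar Laplace-transform recursion for branching processes, under a condition of Khas'minskii type. Randomized weights appear in the filters of Fearnhead, Papaspiliopoulos and Roberts [15]. There the weights themselves are unbiased and are generated particle by particle, whereas Assumption 2 centers the log-weights and allows one error shared by all particles.

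## VIII. Concluding Remarks

Under the mixing and likelihood conditions of [1], we have sharpened both terms of the time-uniform error bound for gossip-based particle filters. For $\epsilon_M\le1/2$ and $\epsilon_G\le1/12$, the resulting bounds are optimal up to absolute constants in $N$, $p$, $\delta$, $m$, $\epsilon_M$ and $\epsilon_G$ jointly. This holds both for arbitrary gossip errors satisfying Assumption 1 and for centered, time-independent ones.

The lower bounds use time-inhomogeneous models and prescribed observations, so particular applications may behave much better. We make no optimality claim when $\epsilon_M$ or $\epsilon_G$ is close to one. Protocols whose errors depend on the realized particle cloud, such as selective gossip, are also outside the present analysis.

## References

[1] S. Datta Gupta, M. Coates, and M. Rabbat, "Error propagation in gossip-based distributed particle filters," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 1, no. 3, 2015.

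[2] P. Del Moral, *Feynman–Kac Formulae*. New York, NY, USA: Springer, 2004.

[3] P. Del Moral and A. Guionnet, "On the stability of interacting processes with applications to filtering and genetic algorithms," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 37, no. 2, pp. 155–194, 2001.

[4] F. Le Gland and N. Oudjane, "Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters," *Ann. Appl. Probab.*, vol. 14, no. 1, pp. 144–187, 2004.

[5] P. Del Moral and E. Rio, "Concentration inequalities for mean field particle models," *Ann. Appl. Probab.*, vol. 21, no. 3, pp. 1017–1052, 2011.

[6] B. Oreshkin and M. Coates, "Analysis of error propagation in particle filters with approximation," *Ann. Appl. Probab.*, vol. 21, no. 6, pp. 2343–2378, 2011.

[7] O. Hlinka, F. Hlawatsch, and P. Djurić, "Distributed particle filtering in agent networks: A survey, classification, and comparison," *IEEE Signal Process. Mag.*, vol. 30, no. 1, pp. 61–81, 2013.

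[8] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. New York, NY, USA: Springer, 2009.

[9] N. Whiteley, "Stability properties of some particle filters," *Ann. Appl. Probab.*, vol. 23, no. 6, pp. 2500–2537, 2013.

[10] R. Douc, E. Moulines, and J. Olsson, "Long-term stability of sequential Monte Carlo methods under verifiable conditions," *Ann. Appl. Probab.*, vol. 24, no. 5, pp. 1767–1802, 2014.

[11] L. Journel and M. Rousset, "The particle approximation of quasi-stationary distributions: Concentration bounds in the uniform case," arXiv:2412.15820, 2024.

[12] P. Del Moral and M. Gerber, "A perturbation theory for Feynman–Kac models and their particle interpretations," arXiv:2610.21587, 2026.

[13] P. Del Moral, M. Gerber, and A. Jasra, "A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models," arXiv:2612.36283, 2026.

[14] J. W. Kim and P. G. Mehta, "Variance decay property for filter stability," *IEEE Trans. Autom. Control*, 2024.

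[15] P. Fearnhead, O. Papaspiliopoulos, and G. O. Roberts, "Particle filters for partially observed diffusions," *J. Roy. Statist. Soc. B*, vol. 70, no. 4, pp. 755–777, 2008.
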